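# Optimal Transport Based Distributionally Robust Optimization: Minimax Rates and the Price of a State-Dependent Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to solve a distributionally robust optimization (DRO) problem with an affine decision rule and a quadratic transport cost whose matrix may depend on the state. Let $\delta$ be the transport budget and $\omega$ the relative variation of that matrix. For a class of losses that includes the logistic loss, the dimension-free minimax excess robust risk from $n$ samples has exact order
$$\min\Big\{\frac1{\sqrt n},\frac1{n\sqrt\delta}\Big\}+\omega\sqrt{\frac\delta n}.$$
A constant cost thus improves the nominal rate $n^{-1/2}$ to $1/n$. Over the same range of budgets, state dependence stops the improvement at $n^{-3/4}$. The ordinary data-driven DRO solution attains the optimal rate, and a stochastic gradient scheme attains it up to logarithms. For least squares with no lower bound on the noise, state dependence leaves an error of exact order $\omega\delta$ that no amount of data removes.

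## 1. Introduction.

This paper concerns the problem
$$\min_{\beta\in B}\Phi_{P_0}(\beta),\qquad \Phi_P(\beta):=\sup\big\{E_Q[\ell(\beta^TX)]:D_c(P,Q)\le\delta\big\},\tag{1}$$
when $P_0$ is accessible only through $n$ independent samples. Here $D_c(P,Q)$ is the least value of $E[c(X,X')]$ over couplings of $X\sim P$ and $X'\sim Q$, and
$$c(x,x')=(x-x')^TA(x)(x-x').$$

Blanchet, Murthy and Zhang [6] let $A$ depend on $x$ so that side information, such as implied volatility, can guide the adversary. They show that the dual of (1) has curvature of order $\sqrt\delta$, and that stochastic gradient descent (SGD) has error $O_p(1/n)$. They conclude that robustness can make the problem easier, and that the flexible cost carries no computational price.

That rate is asymptotic for a fixed $P_0$, and it needs $\delta$ below a threshold depending on $P_0$. Such a statement does not separate the models. Under the same curvature assumption, the nominal problem is also strongly convex on the span of the data, with a modulus depending on $P_0$. We therefore ask:

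*Uniformly over $P_0$ and the dimension, how much does the adversary accelerate stochastic optimization, and does it matter whether the cost depends on the state?*

**Contributions.** Theorem 1 gives the exact rate in $(n,\delta,\omega)$, with no logarithmic gap. The upper bound, Theorem 2, needs no smoothness of $\ell$, no concavity of the inner maximization, and no threshold on $\delta$ depending on $P_0$. Theorem 3 treats least squares, where the price can be inconsistency.

The mechanism is as follows. The adversary supplies curvature in every direction but one, the direction that rescales the decision and the dual multiplier together. For a constant cost, the sampling noise in that direction is small whenever the curvature is small (Proposition 2). State dependence breaks this link.

**Earlier work.** Excess robust risk bounds of order $n^{-1/2}$ go back to Lee and Raginsky [13]; see also [2] and, for more general costs, Birrell and Shen [4]. The online rates of [8] depend on the dimension. Gao [11] certifies the nominal risk. The $1/n$ rate of Stefansson, Vävinggren and Ribeiro [16] concerns in-sample prediction under sparsity and a restricted eigenvalue condition. For divergence balls, Duchi and Namkoong [10] prove minimax bounds in which robustness slows learning. We know of no earlier minimax rate for (1), and no earlier separation between constant and state-dependent costs.

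The closest upper bound is the $1/n$ rate of [15] for linear prediction with a strongly convex penalty. It does not apply here, since (1) can be flat along a segment. We use localization as in [3]. The split into direction and magnitude is in the spirit of [9]. Saddle points and conjugate forms of the inner problem are studied in [14].

**Organization.** Section 2 develops the structural results and Section 3 their consequences. Section 4 gives examples. Section 5 contains the proofs, apart from one empirical process lemma proved in Appendix A.

**Notations.** We put $r=\sqrt\delta$ and $\|\beta\|_x^2=\beta^TA(x)^{-1}\beta$. The empirical distribution is $P_n$, sample averages are $E_n$, and $\operatorname{sd}$ is standard deviation. The excess robust risk is $\mathcal E_P(\beta)=\Phi_P(\beta)-\min_B\Phi_P$. Unless stated otherwise, the constants $C$ and those implied by $\asymp$ depend only on $\ell$.

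## 2. Dual reformulation and curvature properties.

### 2.1. Assumptions and the dual problem.

**Assumption 1.** The map $A$ is continuous, and $I\preceq A(x)\preceq(1+\omega)I$ for some $\omega\in[0,1]$. The unit ball of $\mathbb R^d$ contains the support of $P_0$ and the nonempty closed convex set $B$. Also $0<\delta\le1$.

**Assumption 2.** The loss $\ell$ is convex, 1-Lipschitz and strongly convex on bounded intervals. It has no minimizer in $[-1,1]$, so that
$$\sigma:=\min\{|q|:q\in\partial\ell(u),\ |u|\le1\}>0.$$

A fixed matrix can be absorbed into the coordinates, so $\omega$ measures state dependence rather than anisotropy. The condition $\sigma>0$ makes the nondegeneracy in [6, Assumption 3] uniform in $P_0$. The loss $\log(1+e^{-u})$ satisfies Assumption 2.

By [6, Theorem 1] and its proof, $\Phi_P(\beta)=\inf_{\lambda>0}E_P[\ell_{rob}(\theta;X)]$, where $\theta=(\beta,\lambda)$ and
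$$\ell_{rob}(\theta;x)=r\lambda+\sup_\Delta\Big\{\ell(\beta^T(x+\Delta))-\frac\lambda r\Delta^TA(x)\Delta\Big\}.\tag{2}$$
Write $\ell(v)=\max_q\{qv-\ell^*(q)\}$ and maximize over $\Delta$ first. This gives
$$\ell_{rob}(\theta;x)=\max_q\Lambda(\theta;x,q),\qquad \Lambda:=r\lambda+q\beta^Tx-\ell^*(q)+\frac{rq^2\|\beta\|_x^2}{4\lambda}.\tag{3}$$
Equivalently, $\ell_{rob}=r\lambda+G(u,t)$, where
$$u=\beta^Tx,\qquad t=\frac{r\|\beta\|_x^2}{2\lambda},\qquad G(u,t)=\max_{|q|\le1}\Big\{qu-\ell^*(q)+\frac{tq^2}2\Big\}.$$
The function $G$ is convex on $\mathbb R^2$. It is 1-Lipschitz in $u$, and nondecreasing and $\frac12$-Lipschitz in $t$.

Call a maximizer $q$ in (3) an *active slope*. It need not be unique. Given one, put
$$w=\frac\beta{2\lambda},\qquad \tilde x=x+rqA(x)^{-1}w,\qquad z=q^2\|w\|_x^2,\qquad V=2w^T\tilde x.$$
The adversary moves $x$ to $\tilde x$ at cost $\delta z$. The resulting score is $v=\beta^T\tilde x=u+tq=\lambda V$. Since $(q,\tilde x-x)$ is a joint maximizer, $q\in\partial\ell(v)$. Since $\Lambda$ is convex in $\theta$, its gradient $(q\tilde x,\ r(1-z))$ is a subgradient of $\ell_{rob}(\cdot\,;x)$.

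Fix any $\lambda_0\in(0,1/n]$. Adapting the region used in [6], define
$$\Theta=\big\{(\beta,\lambda):\beta\in B,\ \max\{\sigma\|\beta\|/4,\lambda_0\}\le\lambda\le1\big\}.$$
Assumptions 1 and 2 are in force for the rest of this section, and $\|x\|\le1$.

**Lemma 1.** *For $\beta\in B$, active slopes satisfy $\sigma\le|q|\le1$. For every distribution $P$ on the unit ball,*
$$\Phi_P(\beta)\le\min_{\lambda:(\beta,\lambda)\in\Theta}E_P[\ell_{rob}(\beta,\lambda;X)]\le\Phi_P(\beta)+r\lambda_0.\tag{4}$$

On $\Theta$ we have $\|w\|\le2/\sigma$ and $\|\tilde x\|\le R:=1+2/\sigma$. Let $m>0$ be the strong convexity modulus of $\ell$ on $[-R,R]$.

### 2.2. Two sources of curvature.

**Proposition 1.** *Compute $q,w,\tilde x,z,V$ at a base point $\bar\theta=(\bar\beta,\bar\lambda)\in\Theta$. For $\theta\in\Theta$ put $h=\beta-2\lambda w$ and $s=\lambda-\bar\lambda$. Then*
$$\ell_{rob}(\theta;x)-\ell_{rob}(\bar\theta;x)=L_\theta+D_\theta,$$
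*where*
$$L_\theta=q\tilde x^Th+s\varrho,\qquad \varrho=qV+r(1-z),$$
*and*
$$\max\Big\{\frac{rq^2}{8\lambda}\|h\|^2,\ \frac m2(h^T\tilde x+sV)^2\Big\}\le D_\theta\le C.\tag{5}$$

The first bound vanishes only on the ray through $\bar\theta$. Along that ray, the second bound gives curvature of order $V^2$.

### 2.3. The noise along the ray.

The slope $\varrho$ along the ray contains the transport expenditure $z$. The next result ties the fluctuations of $z$ to those of $V$.

**Proposition 2.** *At a common base point, let $(x,q)$ and $(x',q')$ be two states with active slopes. Then*
$$r|z-z'|\le2|V-V'|+\omega r\|w\|^2.$$

Let $f(\theta)=E_{P_0}[\ell_{rob}(\theta;X)]$, and let $f_n$ be its empirical version. Let $\theta_*$ minimize $f$ on $\Theta$, and put $F=f-f(\theta_*)$.

**Proposition 3.** *For every $\theta\in\Theta$,*
$$\operatorname{Var}\big(\ell_{rob}(\theta;X)-\ell_{rob}(\theta_*;X)\big)\le C\Big(\frac{F(\theta)}{\sqrt\delta}+\omega^2\delta\Big).$$

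## 3. Statistical and algorithmic implications.

### 3.1. The minimax rate.

Define
$$\mathcal R_n(\delta,\omega)=\sup_{d,A,B}\ \inf_{\hat\beta}\ \sup_{P_0}\ E\big[\mathcal E_{P_0}(\hat\beta)\big].$$
The suprema are subject to Assumption 1. The infimum is over all $B$-valued, possibly randomized, estimators based on $n$ samples. They may use $\ell$, $A$, $B$ and $\delta$.

**Theorem 1.** *Suppose Assumption 2 holds and $\ell$ has a Lipschitz derivative. For all $n\ge1$, $0<\delta\le1/16$ and $\omega\in[0,1]$,*
$$\mathcal R_n(\delta,\omega)\asymp\min\Big\{\frac1{\sqrt n},\frac1{n\sqrt\delta}\Big\}+\omega\sqrt{\frac\delta n}.$$

Thus a small accuracy $\varepsilon$ requires a number of samples of order
$$\min\Big\{\frac1{\varepsilon^2},\frac1{\varepsilon\sqrt\delta}\Big\}+\frac{\omega^2\delta}{\varepsilon^2}.$$
At a fixed budget, the rate is $1/n$ if $\omega=0$ and $n^{-1/2}$ for every $\omega>0$. For $\omega\ge16/\sqrt n$, the minimum of $\mathcal R_n$ over the stated range of budgets has order $\sqrt\omega\,n^{-3/4}$. This order is attained at $\delta=1/(\omega\sqrt n)$.

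The next theorem shows that minimizing $\Phi_{P_n}$, even approximately, is optimal. It does not require a differentiable loss.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $\tau\ge1$. With probability at least $1-5e^{-\tau}$, every $\beta\in B$ satisfies*
$$\mathcal E_{P_0}(\beta)\le C\Big[\mathcal E_{P_n}(\beta)+\min\Big\{\sqrt{\frac\tau n},\frac\tau{n\sqrt\delta}\Big\}+\omega\sqrt{\frac{\delta\tau}n}\Big].$$
*The last term can be omitted if (1) has a solution $\beta_*\ne0$ with $E_{P_0}[(\beta_*^TX)^2]\ge4\delta\|\beta_*\|^2$.*

### 3.2. A stochastic gradient scheme.

Section 3.3.2 of [6] suggests running SGD in $\beta$ inside a line search over $\lambda$. It indicates, without a derivation, a complexity of $\varepsilon^{-1}$ up to logarithms. By Theorem 1, no method achieves this uniformly in $P_0$ when $\omega>0$. The following version achieves it when $\omega=0$. Noisy interval searches of this kind also appear in [1].

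Put $k=\lceil3\log n\rceil$ and $N=\lfloor n/(3k+2)\rfloor$, and assume $N\ge2$. A *run at $\lambda$* makes $N$ projected steps on $\{\beta:(\beta,\lambda)\in\Theta\}$. Step $j$ uses a fresh sample, the subgradient $q\tilde x$, and step size $4/(r\sigma^2j)$. The output is the average of the second half of the iterates, paired with $\lambda$.

a) Start from the interval of all $\lambda$ occurring in $\Theta$, and repeat the following $k$ times. Make runs at the two trisection points. Compare the averages of $\ell_{rob}$ at the two outputs on one fresh batch of size $N$. Delete the outer third next to the worse one.

b) Make a run at the right endpoint of the final interval.

c) Return the best $(\hat\beta,\hat\lambda)$ of the $2k+1$ outputs, judged on a fresh batch of size $N$.

The scheme uses $O(n)$ projections and $O(n)$ solutions of the scalar problem (3), which we take to be exact.

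**Proposition 4.** *Suppose Assumptions 1 and 2 hold, and let $\tau\ge1$. With probability at least $1-13ke^{-\tau}$,*
$$\mathcal E_{P_0}(\hat\beta)\le C\Big(\frac\tau{N\sqrt\delta}+\omega\sqrt{\frac{\delta\tau}N}\Big).$$

When $\delta\le1/n$, ordinary SGD on the nominal problem already attains the minimax rate, because the two objectives differ by at most $\sqrt\delta$.

### 3.3. Least squares.

Now let the loss be $(Y-\beta^TX)^2$, where $|Y|\le1$ and only $X$ is transported. Define $\mathcal R_n^{LS}(\delta,\omega,\varsigma)$ as before, restricting $P_0$ by
$$E_{P_0}[(Y-\beta^TX)^2]\ge\varsigma^2\quad\text{for all }\beta\in B.$$

**Theorem 3.** *Let $\omega\in[0,1]$.*

*a) If $0<\varsigma\le1/2$ and $\delta\le\varsigma^2/16$, then, with constants depending only on $\varsigma$,*
$$\mathcal R_n^{LS}(\delta,\omega,\varsigma)\asymp\min\Big\{\frac1{\sqrt n},\frac1{n\sqrt\delta}\Big\}+\sqrt{\frac\delta n}.$$

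*b) If $\delta\le1/4$, then*
$$\frac{\omega\delta}{15}\le\lim_{n\to\infty}\mathcal R_n^{LS}(\delta,\omega,0)\le2\omega\delta.$$

Part a) shows that a real-valued response has the same effect as a state-dependent cost. Part b) shows that, without a noise floor, uniform consistency is possible exactly when $\omega=0$.

## 4. Illustrative examples.

**Example 1 (returns proportional to volatility).** Let $d=1$ and $\omega>0$. Put
$$a_0=\frac1{1+\omega},\quad a_1=1,\quad \bar a=\frac{a_0+a_1}2,\quad x_j=\frac{ra_j}{\sqrt{\bar a}},\quad A(x_j)=\frac1{a_j}.$$
Extend $A$ continuously with values in $[1,1+\omega]$. As in the portfolio model of [6], the cost is inversely proportional to a volatility $a_j$.

If the two states are equally likely, moving all mass to zero costs exactly $\delta$. Every score then vanishes, yet the expenditures in the two states differ. A change of order $n^{-1/2}$ in their probabilities decides whether the adversary can afford this move, and hence whether investing is worthwhile. This produces the term $\omega\sqrt{\delta/n}$.

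**Example 2 (hinge loss).** Some curvature of the loss is necessary. Take $\ell(u)=(1-u)_+$, $A=1$, $X=\pm1$ and $B=[-1,1]$. Then $\Phi_{P_0}(\beta)=1-\beta E[X]+r|\beta|$. Testing between means that lie a small multiple of $n^{-1/2}$ on either side of $r$ forces an error of order $n^{-1/2}$, for every $\delta\le1/4$.

## 5. Proofs of main results.

### 5.1. Proofs of the structural results.

We repeatedly use $\|\beta\|^2/2\le\|\beta\|_x^2\le\|\beta\|^2$.

**Proof of Lemma 1.** Any $q_0\in\partial\ell(u)$ maximizes $qu-\ell^*(q)$. If $t>0$, adding $tq^2/2$ forces every maximizer to satisfy $q^2\ge q_0^2$. If $t=0$, then $q\in\partial\ell(u)$. In both cases $\sigma\le|q|\le1$.

Let $\beta\ne0$. The subgradient $r(1-z)$ in $\lambda$ is negative for $\lambda\le\sigma\|\beta\|/4$ and nonnegative for $\lambda\ge\|\beta\|/2$. So an optimal $\lambda$ lies between these values. The subgradient is also at most $r$, so raising $\lambda$ to $\lambda_0$, if necessary, costs at most $r\lambda_0$. For $\beta=0$, use $\ell_{rob}=r\lambda+\ell(0)$. ∎

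**Proof of Proposition 1.** Since $\beta-\bar\beta=h+2sw$, the term $L_\theta$ is the inner product of $(q\tilde x,r(1-z))$ with $\theta-\bar\theta$. Expanding the square gives
$$\frac{\|\beta\|_x^2}{4\lambda}=\lambda\|w\|_x^2+h^TA(x)^{-1}w+\frac{\|h\|_x^2}{4\lambda}.\tag{6}$$
Hence
$$\Lambda(\theta;x,q)-\Lambda(\bar\theta;x,q)=L_\theta+\frac{rq^2\|h\|_x^2}{4\lambda},$$
which yields the first lower bound.

Fixing $\Delta=\tilde x-x$ in (2) instead gives $\ell_{rob}(\theta;x)\ge r\lambda(1-z)+\ell(\beta^T\tilde x)$, with equality at $\bar\theta$. We have $q\in\partial\ell(\bar\beta^T\tilde x)$ and $(\beta-\bar\beta)^T\tilde x=h^T\tilde x+sV$. Strong convexity on $[-R,R]$ yields the second lower bound.

The upper bound holds because the subgradients above and the diameter of $\Theta$ are bounded by $C$. ∎

**Proof of Proposition 2.** Compare the active slope $q$ with the competitor $q'$ at the state $x$, and substitute $u=v-tq$. This gives
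$$\ell^*(q')-\ell^*(q)\ge(q'-q)v+\frac t2(q'-q)^2.$$
Adding the same inequality with the states exchanged, we obtain
$$\frac{t+t'}2|q-q'|\le|v-v'|.$$
At the base point $(\bar\beta,\bar\lambda)$ we have $t,t'\ge r\bar\lambda\|w\|^2$ and $v-v'=\bar\lambda(V-V')$. Therefore $r\|w\|^2|q-q'|\le|V-V'|$. The claim now follows from
$$|z-z'|\le\|w\|^2|q^2-q'^2|+\big|\|w\|_x^2-\|w\|_{x'}^2\big|\le2\|w\|^2|q-q'|+\omega\|w\|^2.\qquad∎$$

**Proof of Proposition 3.** We first choose the active slopes at $\theta_*$ suitably. All active slopes on $\Theta$ lie in the compact interval $J=\partial\ell([-R,R])$, on which $\ell^*$ is finite and continuous. Thus $f(\theta)=\max_\pi E_\pi[\Lambda(\theta;X,q)]$, where $\pi$ ranges over the laws of $(X,q)$ with $X\sim P_0$ and $q\in J$.

This set of laws is convex and weakly compact. The objective is continuous, convex in $\theta$ and linear in $\pi$. Sion's minimax theorem gives a law $\pi_*$ such that $(\theta_*,\pi_*)$ is a saddle point.

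From now on the base point is $\theta_*$, and $\xi=(X,q)\sim\pi_*$. The slope $q$ is almost surely active. First-order optimality of $\theta_*$ for $E_{\pi_*}[\Lambda]$ gives
$$E[L_\theta]\ge0,\qquad F(\theta)=E[L_\theta]+E[D_\theta].\tag{7}$$

Put $\nu^2=E[V^2]$. By (5), $r\|h\|^2\le C\,E[D_\theta]$ and $s^2V^2\le4D_\theta/m+2R^2\|h\|^2$. Hence
$$r\big(\|h\|^2+s^2\nu^2\big)\le C\,E[D_\theta].\tag{8}$$
Proposition 2, applied to two independent copies of $\xi$, gives $\operatorname{sd}(rz)\le2\nu+C\omega r$. Therefore
$$\operatorname{sd}(\varrho)\le3\nu+C\omega r.\tag{9}$$
Since $|s|\le1$, it follows that $\operatorname{Var}(L_\theta)\le C(\|h\|^2+s^2\nu^2+\omega^2r^2)$. Also $E[D_\theta^2]\le C\,E[D_\theta]$. Now apply (7) and (8). ∎

### 5.2. Proofs of the upper bounds.

The following lemma is proved in Appendix A. It says that one extra convex parameter, with no curvature of its own, does not spoil a dimension-free fast rate.

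**Lemma 2.** *Let $b\ge1$, $r\in(0,1]$ and $\tau\ge1$. Let $\mathcal K$ be a compact set of pairs $\theta=(h,s)\in\mathbb R^d\times\mathbb R$ that contains the origin and lies in the ball of radius $b$. Suppose that, measurably in $\xi$:*

- *$T_\xi:\mathbb R^d\to\mathbb R^2$ is linear with norm at most $b$;*
- *$\Gamma_\xi:\mathbb R^2\times\mathbb R\to[0,\infty)$ is convex, $b$-Lipschitz and zero at the origin.*

*Put $g_\theta(\xi)=\Gamma_\xi(T_\xi h,s)$. For an i.i.d. sample of size $n$, with probability at least $1-2e^{-\tau}$,*
$$E[g_\theta]\le2E_n[g_\theta]+r\|h\|^2+\frac{C\tau}{rn}\qquad\text{for all }\theta\in\mathcal K,$$
*where $C$ depends only on $b$.*

**Proof of Theorem 2.** Suppose first that $r\le\sqrt{\tau/n}$. For every $P$ we have $0\le\Phi_P(\beta)-E_P[\ell(\beta^TX)]\le r$. Contraction and bounded differences give $\sup_B|(E_n-E)\ell(\beta^TX)|\le C\sqrt{\tau/n}$ with probability at least $1-e^{-\tau}$. The theorem follows in this case.

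Otherwise put
$$\epsilon_n=\frac\tau{rn}+\omega r\sqrt{\frac\tau n}.$$
For the analysis, attach to each $X_i$ an independent draw $q_i\sim\pi_*(\cdot\mid X_i)$.

*Step 1: the remainder.* Let $u_*,t_*$ be the values of $u,t$ at $\theta_*$. Define
$$T_\xi h=\big(h^TX,\ 2rh^TA(X)^{-1}w\big),$$
$$\Gamma_\xi(a,s)=G(u_*+u_1,t_*+t_1)-G(u_*,t_*)-qu_1-\tfrac12q^2t_1,$$
where $u_1=a_1+2sw^TX$ and $t_1=a_2+2rs\|w\|_X^2$. The vector $(q,q^2/2)$ is a subgradient of $G$ at $(u_*,t_*)$, so $\Gamma_\xi\ge0$. Lemma 2 therefore applies with $b\le C$, taking $\mathcal K$ to be $\Theta$ in the coordinates $(h,s)$.

For $a=T_\xi h$, identity (6) gives
$$u=u_*+u_1,\qquad t=t_*+t_1+\frac{r\|h\|_X^2}{2\lambda},\qquad L_\theta=rs+qu_1+\tfrac12q^2t_1.$$
Since $G$ is nondecreasing and $\frac12$-Lipschitz in $t$,
$$0\le D_\theta-g_\theta\le\frac{r\|h\|^2}{4\lambda}.$$
By (5) and $E_n[q^2]\ge\sigma^2$, we also have $r\|h\|^2\le r\|h\|^2/\lambda\le C\,E_n[D_\theta]$. Lemma 2 now gives a constant $C_1\ge1$ such that
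$$E[D_\theta]\le C_1E_n[D_\theta]+C\epsilon_n\qquad\text{for all }\theta\in\Theta.$$

*Step 2: the linear term.* Apply bounded differences to the vector $q\tilde X$, and Bernstein's inequality with (9) to $\varrho$. With probability at least $1-3e^{-\tau}$,
$$\|(E_n-E)[q\tilde X]\|\le C\sqrt{\frac\tau n},\qquad |(E_n-E)\varrho|\le C(\nu+\omega r)\sqrt{\frac\tau n}+\frac{C\tau}n.$$
By (8), every $\theta\in\Theta$ then satisfies
$$|(E_n-E)L_\theta|\le C\sqrt{\frac{\tau E[D_\theta]}{rn}}+C\epsilon_n\le\frac{E[D_\theta]}{2C_1}+C\epsilon_n.$$

*Step 3: conclusion.* The two steps and (7) give
$$f_n(\theta)-f_n(\theta_*)\ge\frac{F(\theta)}{2C_1}-C\epsilon_n\qquad\text{for all }\theta\in\Theta.\tag{10}$$
Given $\beta$, choose $\lambda$ to minimize $f_n(\beta,\cdot)$ within $\Theta$. By (4), the left side of (10) is at most $\mathcal E_{P_n}(\beta)+r\lambda_0$, and $F(\theta)\ge\mathcal E_{P_0}(\beta)-r\lambda_0$. This proves the first assertion.

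For the second, take $\lambda_0\le\sigma\|\beta_*\|/4$. We may then take $\theta_*=(\beta_*,\lambda_*)$ with $\lambda_*\le\|\beta_*\|/2$. Increasing $\lambda$ alone is feasible, so (7) gives $E[z]\le1$, and hence $E\|\tilde X-X\|^2\le\delta$. The triangle inequality in $L^2$ gives $\nu\ge r\|\beta_*\|/\lambda_*\ge2r$. The term $\omega r$ in (9) is therefore absorbed by $\nu$. ∎

**Proof of Proposition 4.** By (5) with $s=0$, the function $f(\cdot,\lambda)$ is $(r\sigma^2/4)$-strongly convex on its slice of $\Theta$.

We use the following result of Harvey, Liaw, Plan and Randhawa [12]. Consider a $\mu$-strongly convex objective with unbiased stochastic subgradients bounded by $R$. After $N$ projected steps of size $1/(\mu j)$, the average of the second half of the iterates has error $O(R^2\tau/(\mu N))$ with probability at least $1-e^{-\tau}$.

Put $H(\lambda)=\min_{\beta:(\beta,\lambda)\in\Theta}F(\beta,\lambda)$. This function is convex and vanishes at $\lambda_*$. Let $\hat F(\theta)$ be the batch average of $\ell_{rob}(\theta;\cdot)-\ell_{rob}(\theta_*;\cdot)$, and let $\epsilon=C\big(\tau/(rN)+\omega r\sqrt{\tau/N}\big)$.

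Apply the cited result to each run. Apply Bernstein's inequality and Proposition 3 to each evaluation, conditionally on the past. Outside an event of probability $(10k+3)e^{-\tau}$, all outputs and evaluations satisfy
$$F(\theta)\le H(\lambda)+\epsilon,\qquad |\hat F(\theta)-F(\theta)|\le\tfrac14F(\theta)+\epsilon.\tag{11}$$

Suppose $\lambda_*$ is deleted in some round. Let $\theta_1$ be the winning output of that round and $\theta_2$ the losing one. Then $\lambda_2$ lies between $\lambda_1$ and $\lambda_*$, at least halfway to $\lambda_*$. So $H(\lambda_2)\le H(\lambda_1)/2$, and (11) gives
$$\tfrac34F(\theta_1)-\epsilon\le\tfrac54F(\theta_2)+\epsilon\le\tfrac58F(\theta_1)+\tfrac94\epsilon.$$
Hence $F(\theta_1)\le26\epsilon$.

If $\lambda_*$ is never deleted, the final right endpoint $\lambda$ satisfies $H(\lambda)\le r(\lambda-\lambda_*)\le(2/3)^k\le1/n$.

In either case some output has $F\le C\epsilon$. By (11), so does the selected one. Now use (4). ∎

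### 5.3. Proofs of the lower bounds.

In the next two lemmas, $r\le1/4$ and $\ell$ is any convex function with $M$-Lipschitz derivative and $\ell'(0)\ne0$. We take $B=\{\|\beta\|\le\rho\}$, where
$$p=|\ell'(0)|,\qquad \rho=\min\{1,p/(8M)\}.$$
Reflecting $\ell$ and $\beta$ if necessary, we assume $\ell'(0)=-p$. Then
$$\ell(0)-pv\le\ell(v)\le\ell(0)-pv+\tfrac M2v^2.\tag{12}$$

**Lemma 3.** *For $A=I$ and $d=2n+1$, every estimator has worst-case expected excess robust risk at least $C^{-1}\min\{n^{-1/2},1/(rn)\}$.*

**Proof.** Put $\mu=\max\{2r,1/(2\sqrt{2n})\}\le1/2$. For $\zeta\in\{\pm1\}^{2n}$ let
$$X=\mu e_0+\tfrac12\zeta_je_j,$$
with $j$ uniform on $\{1,\dots,2n\}$. Then $\|X\|\le1$ and $E|\beta^TX|\le2\mu\|\beta\|$. Let $\Phi$ be the robust objective for $\zeta=\mathbf 1$. The objective for a general $\zeta$ is obtained by replacing each $\beta_j$ by $\zeta_j\beta_j$.

Draw $\zeta$ uniformly. The sample misses some set $U$ of $n$ indices, and the signs on $U$ remain conditionally uniform. By Jensen's inequality over these signs, the conditional expected excess risk is at least
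$$\Phi(\beta^\circ)-\min_B\Phi,$$
where $\beta^\circ$ minimizes $\Phi$ over $\{\beta\in B:\beta_U=0\}$.

We first bound $\|\beta^\circ\|$ from below. By (12),
$$\Phi(\rho e_0)\le\ell(0)-p\rho(\mu-r)+\tfrac M2\rho^2(\mu+r)^2\le\ell(0)-p\rho\mu/4.$$
Also $\Phi(\beta)\ge\ell(0)-2p\mu\|\beta\|$. Hence $\|\beta^\circ\|\ge\rho/8$.

For $\beta\ne0$, formula (2) reads
$$\Phi(\beta)=\inf_{t>0}\Big\{\frac{r^2\|\beta\|^2}{2t}+E[G(\beta^TX,t)]\Big\},\qquad G(u,t)=\sup_v\Big\{\ell(v)-\frac{(v-u)^2}{2t}\Big\}.$$
For $|u|\le\rho$ and $t\le1/(8M)$, the inner problem is strongly concave. The derivative $q=\partial_uG$ solves $q=\ell'(u+tq)$. Thus $|q+p|\le p/8+|q|/8$, which gives $-2p\le q\le-p/2$.

The expression minimized over $t$ is convex. At $t=1/(8M)$ its derivative is at least $p^2/8-p^2r^2/2>0$. So the infimum may be restricted to $t\le1/(8M)$.

For $\alpha\in[0,1]$, the vector
$$\beta'=\sqrt{1-\alpha^2}\,\beta^\circ+\alpha\|\beta^\circ\|\mathbf 1_U/\sqrt n$$
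has the same norm as $\beta^\circ$. The rescaling changes a score $u$ by at most $\alpha^2|u|$. The added term raises the score by at least $\alpha\rho/(16\sqrt n)$ with probability $1/2$, and otherwise leaves it unchanged. The bounds on $q$ give
$$\Phi(\beta')-\Phi(\beta^\circ)\le p\rho\Big(4\mu\alpha^2-\frac\alpha{64\sqrt n}\Big).$$
At $\alpha=1/(512\mu\sqrt n)$, the right side equals $-2^{-16}p\rho/(\mu n)$. ∎

**Lemma 4.** *For the cost in Example 1, every estimator has worst-case expected excess robust risk at least $C^{-1}\omega r/\sqrt n$.*

**Proof.** Let $P_\pm$ give mass $\frac12\pm\frac1{8\sqrt n}$ to $x_1$ and the rest to $x_0$. Put
$$\bar x=r\sqrt{\bar a},\qquad \kappa=\frac{1-a_0}{8\bar a\sqrt n}\in\Big[\frac\omega{16\sqrt n},\frac1{12}\Big],\qquad k_\pm=\sqrt{1\pm\kappa}.$$
Then $E_\pm[X]=\bar xk_\pm^2$ and $E_\pm[A(X)X^2]=\delta k_\pm^2$. Moreover $A(X)X=\delta/\bar x$ is constant.

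The map $x\mapsto(1-1/k_\pm)x$ costs exactly $\delta$. By (12),
$$\Phi_{P_\pm}(\beta)\ge\ell(0)-p\bar x\beta\,k_\pm(k_\pm-1).\tag{13}$$

Under $P_+$, expanding the constraint $E[A(X)(X'-X)^2]\le\delta$ and using $A\ge1$ gives
$$E[X']\ge\frac{\bar x\kappa}2+\frac{\bar x}{2\delta}E[X'^2].$$
Since $M\rho\le p\le p\bar x/\delta$, the upper bound in (12) yields $\Phi_{P_+}(\rho)\le\ell(0)-p\bar x\rho\kappa/2$. By (13) and $0<k_+(k_+-1)\le\kappa$, every $\beta<\rho/4$ has excess risk at least $p\bar x\rho\kappa/4$ under $P_+$.

Under $P_-$, we have $\Phi_{P_-}(0)=\ell(0)$ and $k_-(1-k_-)\ge\kappa/3$. So every $\beta\ge\rho/4$ has excess risk at least $p\bar x\rho\kappa/12$.

The Kullback–Leibler divergence between the two $n$-sample laws is at most $1/6$. By Pinsker's inequality their total variation distance is below $1/2$. Under one of them, the estimator therefore falls on the wrong side of $\rho/4$ with probability at least $1/4$. ∎

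**Proof of Theorem 1.** For the upper bound, apply Theorem 2 to a minimizer of $\Phi_{P_n}$ and integrate over $\tau$. For the lower bound, combine Lemmas 3 and 4. ∎

### 5.4. Proof of the results on least squares.

**Proof of Theorem 3a).** *Upper bound.* If $r\le n^{-1/2}$, use nominal least squares. Its excess nominal risk is $O(n^{-1/2})$, and the robust and nominal objectives differ by $O(r)$.

Otherwise rescale the loss to $(u-y)^2/8$, and define $\Theta$ with $\sigma=\varsigma/4\ge r$. On $\Theta$ we have $t\le2r/\sigma\le2$. The active slope is $q=(u-y)/(4-t)$, so
$$|u-y|/4\le|q|\le1,\qquad E[q^2]\ge\sigma^2.$$
Thus restricting $q$ to $[-1,1]$ in $G$ changes nothing on $\Theta$. The proof of (4) remains valid for $P_0$ after averaging the subgradient in $\lambda$. Proposition 1, (7) and (8) remain valid with $\xi=(X,Y,q)$.

Two points in the proof of (10) change.

- Proposition 2 is unavailable, because the loss varies with $Y$. The bound $|rz|\le Cr$ gives (9) with $\omega$ replaced by 1.
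- In Step 1 we use $E_n[q^2]\ge\sigma^2/2$. By Chernoff's bound this fails with probability at most $e^{-n\sigma^2/8}\le C/n$.

Apply (10) to a minimizer of $f_n$ on $\Theta$ and integrate. The excess risk is bounded on the failure event, so the upper bound follows.

*Lower bound.* Lemma 3 with $Y\equiv1$ gives the first term. There $\rho=1/8$, so all residuals are at least $7/8$.

For the second term, take $A=1$, $B=[-1,1]$ and $X=\sqrt2\,rY$. Let $Y$ be Bernoulli with mean $\pi=\frac12\pm\frac1{8\sqrt n}$. The root mean squared residual is at least $\sqrt{3/8}\,(1-\sqrt2/8)>1/2$. The square-root formula of [5], which here is the equality case of Minkowski's inequality, gives
$$\sqrt{\Phi(\beta)}=\|Y-\beta X\|_{L^2}+r|\beta|=\sqrt\pi+r|\beta|-r\beta\sqrt{2\pi}.$$
The minimizer is $1$ for the plus sign and $0$ for the minus sign. Since $|\sqrt{2\pi}-1|\ge1/(10\sqrt n)$ and $\sqrt\Phi\ge1/2$, a decision on the wrong side of $1/2$ loses at least $r/(20\sqrt n)$. The testing argument of Lemma 4 concludes the proof. ∎

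**Proof of Theorem 3b).** The limit exists because the minimax risk is nonincreasing in $n$. By monotonicity in $\omega$, it suffices to treat $\omega>0$.

*Lower bound.* Let $B=[-1,1]$ and $x_0=2r/\sqrt{1+\omega}$. Choose $A$ with $A(x_0)=1+\omega$ and $A(0)=1$. Let $P$ be the point mass at $(X,Y)=(x_0,x_0)$. Obtain $P'$ from $P$ by moving mass $\eta>0$ to $(0,0)$. Write $e=1-\beta\ge0$.

We have $\Phi_P(\beta)=\frac\delta{1+\omega}(2e+|\beta|)^2$. Comparing with $\beta=1$ gives $\mathcal E_P(\beta)\ge\delta e$.

Under $P'$, spending the whole budget on the new atom shows that $\Phi_{P'}(\beta)\ge\delta\beta^2\ge\delta(1-2e)$. In the other direction, the inequality
$$(ex_0-\beta\Delta)^2\le(1+\omega^{-1})e^2x_0^2+(1+\omega)\beta^2\Delta^2$$
gives $\Phi_{P'}(\beta)\le\delta(\beta^2+4e^2/\omega)$. Taking $e=\omega/(4+\omega)$ shows that $\min_B\Phi_{P'}\le\delta(1-\omega/5)$. Therefore
$$2\mathcal E_P(\beta)+\mathcal E_{P'}(\beta)\ge\omega\delta/5\qquad\text{for every }\beta\in B.$$
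A sample from $P'$ coincides with the sample from $P$ with probability $(1-\eta)^n$. The minimax risk is thus at least $(1-\eta)^n\omega\delta/15$. Let $\eta\downarrow0$.

*Upper bound.* Formula (2) gives
$$\ell_{rob}=r\lambda+\frac{\lambda(y-\beta^Tx)^2}{\lambda-r\|\beta\|_x^2}\qquad\text{for }\lambda>r\|\beta\|_x^2,$$
and $\ell_{rob}=\infty$ for $\lambda<r\|\beta\|_x^2$. An optimal pair therefore has $\lambda\ge r\|\beta\|^2/(1+\omega)\ge r\|\beta\|^2-\omega r$. It also has $r\lambda\le\Phi_{P_0}(\beta)\le9$.

Raising $\lambda$ by $2\omega r$ costs at most $2\omega\delta$. It places the pair in the convex set
$$\{(\beta,\lambda):\beta\in B,\ r\|\beta\|^2+\omega r\le\lambda\le10/r\}.$$
The diameter of this set, and the gradients of $\ell_{rob}$ on it, are bounded in terms of $\delta$ and $\omega$ alone. Averaged projected SGD on it has error tending to zero uniformly in $d$, $A$, $B$ and $P_0$. ∎

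## 6. Conclusions.

For the losses considered here, the curvature identified in [6] yields a dimension-free acceleration by the factor $\sqrt{n\delta}$ once $\delta$ exceeds $1/n$. A constant cost keeps the full gain. State dependence is free up to $\delta\asymp1/(\omega\sqrt n)$ and determines the rate beyond that point.

We have not optimized the dependence of the constants on $\ell$, or removed the logarithms from Proposition 4. For least squares without a noise floor, we have determined the order of the limiting error but not the speed of convergence to it.

## Appendix A. Proof of the technical lemma.

We use three standard tools. For a class of functions $g$, let $S=\sup_g(E-E_n)g$.

- *Gaussian symmetrization.* With independent standard normals $\gamma_i$, we have $E[S]\le\frac{\sqrt{2\pi}}nE\sup_g\sum_i\gamma_ig(\xi_i)$.
- *Sudakov–Fernique inequality.* If one centered Gaussian process has increment variances no larger than those of another, its expected supremum is no larger.
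- *Bousquet's inequality* [7]. If $0\le g\le b_0$ and $E[g^2]\le v_0$ throughout the class, then $S\le2E[S]+\sqrt{2v_0\tau/n}+2b_0\tau/n$ with probability at least $1-e^{-\tau}$.

**Proof of Lemma 2.** Constants here depend only on $b$. For $\epsilon>0$ let
$$\mathcal K_\epsilon=\{\theta\in\mathcal K:E[g_\theta]+r\|h\|^2\le\epsilon\},\qquad S_\epsilon=\sup_{\mathcal K_\epsilon}(E-E_n)g_\theta.$$
On this compact set, $0\le g_\theta\le C$ and $E[g_\theta^2]\le C\epsilon$. Also $\|T_\xi h\|\le\eta:=b\sqrt{\epsilon/r}$.

*Step 1: an envelope.* Let $\theta_\pm\in\mathcal K_\epsilon$ have the extreme values $s_\pm$ of $s$, and put $Q=[-\eta,\eta]^2$. By convexity in $s$ and the Lipschitz bound, on $Q\times[s_-,s_+]$ we have
$$0\le\Gamma_\xi\le M_\xi:=g_{\theta_-}(\xi)+g_{\theta_+}(\xi)+3b\eta.$$
Moreover $E[M_\xi^2]\le C\epsilon/r$.

*Step 2: reparametrizing $s$.* Define
$$\psi_\xi(s)=\frac1{M_\xi|Q|}\int_Q\int_{s_-}^s|\partial_s\Gamma_\xi(a,y)|\,dy\,da.$$
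A convex function on an interval with values in $[0,M_\xi]$ has total variation at most $2M_\xi$. So $\psi_\xi$ is nondecreasing with values in $[0,2]$.

Fix $s,s'\in[s_-,s_+]$ and let $\varphi(a)=\Gamma_\xi(a,s)-\Gamma_\xi(a,s')$. This function is $(M_\xi/\eta)$-Lipschitz. The mean of $|\varphi|$ over $Q$ is at most $M_\xi|\psi_\xi(s)-\psi_\xi(s')|$.

Write $\max_Q|\varphi|=\kappa M_\xi$, where $\kappa\le1$. Then $|\varphi|\ge\kappa M_\xi/2$ on the disc of radius $\kappa\eta/2$ around a maximizer. At least a quarter of that disc lies in $Q$. The mean of $|\varphi|$ is therefore at least $\pi\kappa^3M_\xi/128$, and so
$$\max_Q|\varphi|\le4M_\xi|\psi_\xi(s)-\psi_\xi(s')|^{1/3}.$$

*Step 3: Gaussian comparison.* Condition on the sample, and put
$$\bar M^2=\sum_iM_{\xi_i}^2,\qquad \bar\psi=\bar M^{-2}\sum_iM_{\xi_i}^2\psi_{\xi_i}.$$
All the $\psi_{\xi_i}$ are nondecreasing, so their increments between $s$ and $s'$ have a common sign. Step 2 and Jensen's inequality give
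$$\sum_i\big(g_\theta(\xi_i)-g_{\theta'}(\xi_i)\big)^2\le C\sum_i\|T_{\xi_i}(h-h')\|^2+C\bar M^2|\bar\psi(s)-\bar\psi(s')|^{2/3}.$$
Up to the factor $C$, the right side is the increment variance of the process
$$\sum_i\langle\gamma_i',T_{\xi_i}h\rangle+\bar M\,W(\bar\psi(s)).$$
Here the $\gamma_i'$ are independent standard normal vectors in $\mathbb R^2$, and $W$ is an independent fractional Brownian motion with Hurst index $1/3$.

We have $\|h\|\le\sqrt{\epsilon/r}$ on $\mathcal K_\epsilon$ and $E\|\sum_iT_{\xi_i}^T\gamma_i'\|\le b\sqrt{2n}$. Also $E\sup_{[0,2]}W$ is a finite absolute constant. So the expected supremum of this process is at most $C\sqrt{n\epsilon/r}+C\bar M$. Sudakov–Fernique, symmetrization and Step 1 now yield
$$E[S_\epsilon]\le C\sqrt{\frac\epsilon{rn}}.$$

*Step 4: peeling.* Take $\epsilon_j=C_22^j\tau/(rn)$ for $j\ge0$. If $C_2$ is large enough, Bousquet's inequality gives $S_{\epsilon_j}\le\epsilon_j/4$ with probability at least $1-e^{-2^j\tau}$. These failure probabilities sum to at most $2e^{-\tau}$.

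On the remaining event, apply the bound with the least $j$ such that $\theta\in\mathcal K_{\epsilon_j}$. This gives
$$(E-E_n)g_\theta\le\tfrac12\big(E[g_\theta]+r\|h\|^2\big)+\tfrac14\epsilon_0\qquad\text{for all }\theta\in\mathcal K.$$
Rearranging proves the lemma. ∎
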